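# A short convergence proof for two projection-like methods for generalized Nash equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Qu and Xiu proposed two projection-like methods for the quasi-variational inequality associated with a generalized Nash game. Their main theorem states that the iterates are bounded and accumulate only at solutions. It assumes a continuous pseudomonotone operator, a continuous constraint mapping, and a point common to all constraint sets that solves the variational inequality over their union. We give a short proof under the same assumptions. One lemma shows both that the line search terminates and that its steps stay away from zero near any non-solution, so projections with different step sizes never have to be compared. The argument also covers the second method, for which the hypothesis $x\in K(x)$ for all $x$ can be replaced by a condition on the starting point.

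**Keywords** Generalized Nash equilibrium · Quasi-variational inequality · Projection-like method · Line search · Convergence

## 1 Introduction

In a noncooperative game, an equilibrium in the sense of Nash [11] is a choice of strategies from which no single player gains by deviating. When the players compete for common resources, the strategies available to each depend on what the others do. Equilibria of such games go back to Arrow and Debreu [1] and are called generalized Nash equilibria (GNE). For smooth convex games they are the solutions of a quasi-variational inequality (QVI); see Bensoussan [3] and Harker [8].

Zhang, Qu and Xiu [19] used this formulation to design two algorithms related to the extragradient method of Korpelevich [10], and proved convergence without Lipschitz continuity or strong monotonicity. Han et al. [7] later proposed another two-step method. Strodiot et al. [15] and Chen et al. [4] developed extragradient methods for quasi-equilibrium problems, and Van et al. [17] treated nonmonotone problems whose dual problem is solvable.

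The purpose of this paper is to simplify the proof of the main result, Theorem 4.1 of [19], keeping its algorithm, its parameter ranges and its Assumption (H), recalled in Sect. 3. Most of the work in [19] concerns the line search. Its termination is proved in three cases. The convergence proof then separates step sizes $\alpha_k$ that are bounded below from those that are not, extracts a second subsequence, and compares projections at three step sizes: the accepted one, the last rejected one, and $1$. Both parts rely on monotonicity properties of the projection residual, quoted from Gafni and Bertsekas [6] and Toint [16].

We prove instead that *near a non-solution, every sufficiently small step is accepted* (Lemma 4.1). This follows from one inequality, with no distinction of cases. It yields termination and also excludes vanishing steps, so the residual monotonicity and the comparison of projections are no longer needed. The only result we quote is the textbook characterization and nonexpansiveness of the projection.

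The ingredients have precedents. The closest is the analysis of forward-backward splitting for convex minimization by Bello Cruz and Nghia [2], which contains the two-stage limit argument of our Lemma 4.1. They carry it out once for termination and again in the second case of their convergence proof, invoking residual monotonicity both times [2, Lemmas 2.4 and 3.1, Theorem 4.2]. Bounding the progress of an algorithm uniformly near a non-solution is a classical device of Polak [13], used recently for projected gradient descent by Olikier and Waldspurger [12]. Dang and Lan [5] avoided residual monotonicity for variational inequalities on a fixed set. The distance estimate (8) below is that of [19]. Our contribution is to combine these ideas, for a moving constraint set, into a proof that examines the line search only once.

Section 2 recalls the QVI, and Sect. 3 collects the assumptions and a limit lemma. Section 4 proves the main theorem. Section 5 treats the second algorithm under a weaker hypothesis than in [19]. Since the iterations are unchanged, we refer to [19, Sect. 6] for numerical results.

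## 2 QVI formulation

Consider $m$ players with convex strategy sets $X^i\subseteq\mathbb R^{n_i}$, and put $X=\prod_i X^i\subseteq\mathbb R^n$. Given the strategies $x^{-i}$ of the others, player $i$ chooses $x^i$ in a closed convex set $K^i(x^{-i})\subseteq X^i$. The player's cost $f^i(x^i,x^{-i})$ is convex and continuously differentiable in $x^i$. A point $x\in X$ is a GNE if each $x^i$ minimizes $f^i(\cdot,x^{-i})$ over $K^i(x^{-i})$. Set

$$K(x)=\prod_{i=1}^m K^i(x^{-i}),\qquad F(x)=\big(\nabla_{x^i}f^i(x)\big)_{i=1}^m .$$

By the players' optimality conditions, $x$ is a GNE exactly when

$$x\in K(x)\quad\text{and}\quad \langle F(x),w-x\rangle\ge0\quad\text{for all }w\in K(x). \tag{1}$$

We call such a point a *solution*. The product structure plays no further role. From now on, $X\subseteq\mathbb R^n$ is nonempty, closed and convex, $F:X\to\mathbb R^n$ is continuous, and each $K(x)$ is a nonempty closed convex subset of $X$. Remark 3.1 relates these conventions to [19].

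## 3 Preliminaries

Let $P_\Omega$ denote the Euclidean projection onto a nonempty closed convex set $\Omega\subseteq\mathbb R^n$.

**Lemma 3.1** ([18]) *A point $p\in\Omega$ equals $P_\Omega(a)$ if and only if $\langle a-p,p-w\rangle\ge0$ for all $w\in\Omega$. Moreover, $\|P_\Omega(a)-P_\Omega(b)\|\le\|a-b\|$ for all $a,b\in\mathbb R^n$.*

For $x\in X$ and $t>0$, write

$$p(x,t)=P_{K(x)}(x-tF(x)).$$

Thus $p=p(x,t)$ is the point of $K(x)$ characterized by

$$\langle x-p-tF(x),\,p-w\rangle\ge0\quad\text{for all }w\in K(x). \tag{2}$$

In particular, for any $t>0$, the point $x$ is a solution if and only if $x=p(x,t)$.

**Definition 3.1** The mapping $K$ is *continuous* on $X$ if the following hold whenever $u_j\to u$ in $X$:

(a) if $w_j\in K(u_j)$ and $w_j\to w$, then $w\in K(u)$;

(b) every $w\in K(u)$ is the limit of a sequence $w_j\in K(u_j)$.

**Definition 3.2** The mapping $F$ is *pseudomonotone* on $X$ if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$ for all $x,y\in X$. It is *strictly monotone at* $u\in X$ if $\langle F(x)-F(u),x-u\rangle>0$ for all $x\in X\setminus\{u\}$.

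Let $\bar S=\bigcup_{x\in X}K(x)$. The hypothesis of [19] is the following.

**Assumption (H)**

(i) There is a point $x^*\in\bigcap_{x\in X}K(x)$ with $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in\bar S$.

(ii) $F$ is pseudomonotone on $X$ (as every monotone mapping is).

(iii) $K$ is continuous on $X$.

We assume (H) throughout and fix such a point $x^*$. The inequality in (i) is affine in $y$, so it extends to the convex hull $C\subseteq X$ of $\bar S$. Hence (ii) gives

$$\langle F(y),y-x^*\rangle\ge0\quad\text{for all }y\in C. \tag{3}$$

**Lemma 3.2** *Let $u_j\to u$ in $X$, let $\{t_j\}$ be positive and bounded, and put $p_j=p(u_j,t_j)$.*

(a) *The sequences $\{p_j\}$ and $\{F(p_j)\}$ are bounded.*

(b) *If $\|u_j-p_j\|/t_j\to0$, then $u$ is a solution.*

*Proof* (a) Since $x^*\in K(u_j)$, nonexpansiveness gives $\|p_j-x^*\|\le\|u_j-t_jF(u_j)-x^*\|$. So $\{p_j\}$ lies in a compact subset of $X$, on which $F$ is bounded.

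(b) Here $p_j\to u$, so $u\in K(u)$. Given $w\in K(u)$, choose $w_j\in K(u_j)$ with $w_j\to w$. By (2),

$$\Big\langle \frac{u_j-p_j}{t_j}-F(u_j),\,p_j-w_j\Big\rangle\ge0 .$$

In the limit, $\langle F(u),w-u\rangle\ge0$. □

**Remark 3.1** Continuity of $F$ and closedness of $X$ are not listed in (H). However, the proofs in [19] use the former, and they apply the continuity of $K$ at accumulation points, which must therefore lie in $X$. We need no more than this. If $X$ is not closed, our conclusions hold for every accumulation point that belongs to $X$. Indeed, the only other use of closedness is to bound $F$ at the points $p_j$ and, in Sect. 5, at points of the segments $[u_j,p_j]$. These bounded sequences have all their accumulation points in $X$, by Definition 3.1(a) and convexity, so $F$ is bounded along them in any case.

## 4 The first projection-like algorithm

We say that a step $t>0$ is *accepted at* $x\in X$ if

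$$t\,\langle F(x)-F(p),x-p\rangle\le\mu\|x-p\|^2,\qquad\text{where }p=p(x,t). \tag{4}$$

**Algorithm 1** ([19])

Step 1. Fix $\gamma>0$, $l,\mu\in(0,1)$ and $\rho\in(0,2)$. Start from any $x_0\in\bar S$, with $k=0$.

Step 2. Stop if $x_k=p(x_k,1)$. Otherwise let $\alpha_k$ be the first of $\gamma,\gamma l,\gamma l^2,\dots$ that is accepted at $x_k$, and put

$$z_k=p(x_k,\alpha_k),\qquad d_k=x_k-z_k+\alpha_kF(z_k).$$

Step 3. Compute

$$\beta_k=\rho(1-\mu)\frac{\|x_k-z_k\|^2}{\|d_k\|^2},\qquad x_{k+1}=P_{K(x_k)}(x_k-\beta_kd_k). \tag{5}$$

Step 4. Increase $k$ by one and return to Step 2.

Three comments precede the analysis.

(1) The point $z_k$ is denoted by $\bar x_k$ in [19]. All $x_k$ and $z_k$ lie in $\bar S$, so (3) applies to them.

(2) The algorithm stops exactly when $x_k$ is a solution. Only infinite sequences need to be studied.

(3) The next two lemmas prepare the convergence proof. They also show that the iteration is well defined: Lemma 4.1 with $x=u=x_k$ makes the line search finite, and Lemma 4.2 gives $d_k\ne0$.

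**Lemma 4.1** *If $u\in X$ is not a solution, there is $\delta>0$ such that every $t\in(0,\delta)$ is accepted at every $x\in X$ with $\|x-u\|<\delta$.*

*Proof* Otherwise (4) fails along some sequences $u_j\to u$ and $t_j\to0$. With $p_j=p(u_j,t_j)$, the Cauchy–Schwarz inequality gives

$$\mu\,\frac{\|u_j-p_j\|}{t_j}<\|F(u_j)-F(p_j)\|. \tag{6}$$

The right side is bounded by Lemma 3.2(a). Since $t_j\to0$, this forces $p_j\to u$. But then the right side tends to zero, and Lemma 3.2(b) shows that $u$ is a solution, a contradiction. □

The auxiliary vector $g$ in the next proof is the search direction of He [9] and of Solodov and Tseng [14].

**Lemma 4.2** *If $x_k$ is not a solution, then*

$$\langle d_k,x_k-x^*\rangle\ge(1-\mu)\|x_k-z_k\|^2>0. \tag{7}$$

*Proof* Put

$$g=d_k-\alpha_kF(x_k)=\big[x_k-z_k-\alpha_kF(x_k)\big]+\alpha_kF(z_k).$$

By (2) with $w=x^*$ and (3) with $y=z_k$, we have $\langle g,z_k-x^*\rangle\ge0$. Therefore

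$$\langle d_k,x_k-x^*\rangle\ \ge\ \langle g,x_k-x^*\rangle\ \ge\ \langle g,x_k-z_k\rangle\ \ge\ (1-\mu)\|x_k-z_k\|^2,$$

where the first inequality is (3) with $y=x_k$ and the last is (4). Finally, $z_k\ne x_k$ because $x_k$ is not a solution. □

We can now prove the main theorem.

**Theorem 4.1** ([19, Theorem 4.1]) *Under Assumption* (H), *every infinite sequence $\{x_k\}$ produced by Algorithm* 1 *is bounded, and all its accumulation points solve* (1).

*Proof* Since $x^*\in K(x_k)$, nonexpansiveness, (7) and (5) give

$$\begin{aligned}
\|x_{k+1}-x^*\|^2&\le\|x_k-x^*\|^2-2\beta_k\langle d_k,x_k-x^*\rangle+\beta_k^2\|d_k\|^2\\
&\le\|x_k-x^*\|^2-\rho(2-\rho)(1-\mu)^2\,\frac{\|x_k-z_k\|^4}{\|d_k\|^2}.
\end{aligned} \tag{8}$$

Thus $\|x_k-x^*\|$ decreases to a limit. Hence $\{x_k\}$ is bounded and

$$\|x_k-z_k\|^2/\|d_k\|\to0. \tag{9}$$

Suppose that a subsequence converges to a non-solution $u$, and take $\delta$ from Lemma 4.1. Either $\alpha_k=\gamma$ or the step $\alpha_k/l$ was rejected, so eventually $\alpha_k\ge\min\{\gamma,l\delta\}$ along the subsequence. Also, $d_k$ is bounded along it by Lemma 3.2(a). Therefore (9) gives $\|x_k-z_k\|/\alpha_k\to0$ along the subsequence. By Lemma 3.2(b), $u$ is a solution, a contradiction. □

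Convergence of the whole sequence under strict monotonicity follows directly.

**Theorem 4.2** ([19, Theorem 4.2]) *In the setting of Theorem* 4.1, *if $F$ is strictly monotone at an accumulation point $u$ of $\{x_k\}$, then $x_k\to u$.*

*Proof* Since $u$ is a solution and $x^*\in K(u)$, we have $\langle F(u),x^*-u\rangle\ge0$. Since $u\in K(u)\subseteq\bar S$, we have $\langle F(x^*),u-x^*\rangle\ge0$. Adding gives $\langle F(x^*)-F(u),x^*-u\rangle\le0$, so $u=x^*$. By (8), $\|x_k-u\|$ is decreasing, and a subsequence of it tends to zero. □

## 5 The second algorithm

The second method of [19] searches along a segment, so its trial steps require no new projections. For $t\in(0,1]$, the test (4) is replaced by

$$\langle F(x)-F(x-t(x-p)),\,x-p\rangle\le\mu\|x-p\|^2,\qquad\text{where }p=p(x,1). \tag{10}$$

**Algorithm 2** ([19])

Step 1. Fix $l,\mu\in(0,1)$ and $\rho\in(0,2)$. Start from $x_0\in X$, with $k=0$.

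Step 2. Put $z_k=p(x_k,1)$, and stop if $z_k=x_k$. Otherwise let $\alpha_k$ be the first of $1,l,l^2,\dots$ that satisfies (10) at $x_k$, and put

$$y_k=x_k-\alpha_k(x_k-z_k),\qquad d_k=x_k-z_k+F(y_k)/\alpha_k .$$

Step 3. Compute $\beta_k$ and $x_{k+1}$ by (5).

Step 4. Increase $k$ by one and return to Step 2.

In addition to (H), the analysis in [19] assumes

$$\text{(A)}\qquad x\in K(x)\quad\text{for all }x\in X.$$

We assume only that $x_0\in C$, which can always be arranged by choosing $x_0$ in one of the sets $K(x)$. Then all $x_k$, $z_k$ and $y_k$ lie in $C$.

Under (A) we have $C=X$, so the setting of [19] is included. Our hypothesis is strictly weaker. For example, take $X=[0,1]^2$, $F(x)=x$ and $K(a,b)=[0,1-b]\times[0,1-a]$. Then (H) holds with $x^*=0$, and $C=X$, but (A) fails at $(1,1)$.

As before, two lemmas give both well-definedness and convergence.

**Lemma 5.1** *If $u\in X$ is not a solution, there is $\delta\in(0,1)$ such that* (10) *holds for every $t\in(0,\delta)$ and every $x\in X$ with $\|x-u\|<\delta$.*

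*Proof* Otherwise (10) fails along some sequences $u_j\to u$ and $t_j\to0$. With $p_j=p(u_j,1)$, we obtain

$$\mu\|u_j-p_j\|<\|F(u_j)-F(u_j-t_j(u_j-p_j))\| .$$

Since $\{p_j\}$ is bounded, the right side tends to zero. Lemma 3.2(b), with all steps equal to $1$, shows that $u$ is a solution, a contradiction. □

**Lemma 5.2** *If $x_k\in C$ is not a solution, then* (7) *holds for Algorithm* 2.

*Proof* By (3) at $x_k$, and then (2) with $w=x^*$,

$$\langle x_k-z_k,x_k-x^*\rangle\ge\langle x_k-z_k-F(x_k),x_k-x^*\rangle\ge\langle x_k-z_k-F(x_k),x_k-z_k\rangle .$$

By (3) at $y_k$,

$$\alpha_k^{-1}\langle F(y_k),x_k-x^*\rangle\ge\alpha_k^{-1}\langle F(y_k),x_k-y_k\rangle=\langle F(y_k),x_k-z_k\rangle .$$

Add these inequalities and use (10), noting that $z_k\ne x_k$. □

**Theorem 5.1** *Assume* (H), *and let $\{x_k\}$ be an infinite sequence produced by Algorithm* 2 *from $x_0\in C$. Then $\{x_k\}$ is bounded and all its accumulation points solve* (1). *If $F$ is strictly monotone at one of them, the whole sequence converges to that point.*

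*Proof* By Lemma 5.2 and (5), the estimate (8) remains valid. Hence $\{x_k\}$ is bounded and (9) holds.

Suppose that a subsequence converges to a non-solution $u$. Along it, Lemma 5.1 gives $\alpha_k\ge l\delta$ eventually. The points $z_k$ are bounded along it by Lemma 3.2(a), and hence so are $y_k$, $F(y_k)$ and $d_k$. Thus (9) gives $\|x_k-z_k\|\to0$ along the subsequence. By Lemma 3.2(b), $u$ is a solution, a contradiction.

The last assertion follows from the proof of Theorem 4.2, which applies without change. □

Theorem 5.1 contains Theorems 5.1 and 5.2 of [19].
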